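# Torpid Mixing of the Swendsen-Wang Algorithm on a Subset of $\mathbf Z^d$, $d\ge 3$, at All Sufficiently Low Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how slowly the Swendsen-Wang algorithm for the ferromagnetic $q$-state Potts model can mix on subsets of $\mathbf Z^d$, $d\ge3$, at a generic low temperature. We construct one connected set $\Lambda\subset\mathbf Z^d$ such that, for every $q\ge3$ and every inverse temperature above the slab percolation threshold, the mixing time on $\Lambda\cap[-L,L]^d$ is at least $\exp(cL^{d-1}/\log L)$ for large $L$. The slab threshold is at most $\log(q+1)$ and is conjectured to be the transition point. We also prove that the logarithm cannot be removed. For $d,q\ge2$ and large $L$, the mixing time on any subgraph of the torus of side $L$ is at most $\exp(CL^{d-1}/\log L)$ at all inverse temperatures in a given compact subinterval of $(0,\infty)$, apart from a set of measure at most $L^{-1+\epsilon}$.

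# 1 Introduction

The Swendsen-Wang algorithm [23] is a Monte Carlo Markov chain for the ferromagnetic Potts model. Since it recolors whole clusters at once, it can pass between ordered states that trap single-site dynamics. In this paper we ask at which temperatures it can nevertheless be torpid on subsets of the hypercubic lattice, and how torpid it can be.

The Potts model on a finite graph $G=(V,E)$ at inverse temperature $\beta>0$ is the measure
$$\mu_G(\sigma)\propto e^{-\beta d(\sigma)},\qquad \sigma\in[q]^V,$$
where $d(\sigma)$ counts the edges whose ends have different colors. We write $\tau_{SW}(G,\beta)$ for the mixing time of the algorithm. Subsets of $\mathbf Z^d$ are identified with the subgraphs they induce, so boundary conditions are free. The transition point of $\mathbf Z^d$ is denoted by $\beta_c$.

Borgs, Chayes, Frieze, Kim, Tetali, Vigoda and Vu [6] proved that for large $q$ the algorithm is torpid on the torus $T_{L,d}=(\mathbf Z/L\mathbf Z)^d$ at $\beta=\beta_c$. Borgs, Chayes and Tetali [7] improved the lower bound to $\exp(cL^{d-1})$. They also proved an upper bound $\exp(CL^{d-1})$, which applies at every temperature and to every subgraph of the torus. For $d=2$, Gheissari and Lubetzky [13] extended the lower bound to all $q>4$.

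These lower bounds concern a single temperature. Below that temperature, the algorithm is singled out in [6] as a chain that jumps over energy barriers. It is indeed rapid on tori and boxes when $\beta$ is large [15], as it is on graphs of moderate growth with a strongly supercritical percolation phase [3]. Torpid mixing over an interval of temperatures is known for complete graphs [14, 16] and random regular graphs [8].

The earlier result closest to ours is due to Blanca and Gheissari [3], who subdivide the edges of a slow graph to move its bad temperature arbitrarily close to zero. Their example of polynomial growth is a subdivided two-dimensional torus with $q>4$, tuned to one temperature.

Our first result shows that a single subset of the lattice is torpid throughout a half-line of inverse temperatures. For $d\ge3$, let $\hat\beta=\hat\beta(q,d)$ be Pisztora's slab percolation threshold [22], recalled in Section 4. It satisfies $\beta_c\le\hat\beta\le\log(q+1)$. Equality with $\beta_c$ is conjectured, and was proved for $q=2$ by Bodineau [5]. We do not use the conjecture.

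**Theorem 1** *For each $d\ge3$ there is a connected set $\Lambda\subset\mathbf Z^d$ with the following property. For every $q\ge3$ and every $\beta>\hat\beta(q,d)$ there is $c=c(d,q,\beta)>0$ such that, for all sufficiently large $L$,*
$$\tau_{SW}\big(\Lambda\cap[-L,L]^d,\beta\big)\ge e^{cL^{d-1}/\log L}.$$

The condition $q\ge3$ is necessary, since for $q=2$ the algorithm is rapid on all graphs [18]. For $\beta<\beta_c$, connection probabilities decay exponentially on every subgraph of $\mathbf Z^d$ by [10] and monotonicity, so our construction cannot work there.

The logarithmic losses in the bounds of [6] were expected to be artifacts, and the one for the Potts model was removed in [7]. Our second result shows that the logarithm in Theorem 1 is necessary.

**Theorem 2** *Let $d\ge2$, $q\ge2$ and $0<\epsilon<1$, and let $I\subset(0,\infty)$ be a compact interval. There are $C,L_0<\infty$ such that, for every $L\ge L_0$ and every subgraph $G$ of $T_{L,d}$, the set*
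$$\big\{\beta\in I:\ \tau_{SW}(G,\beta)>e^{CL^{d-1}/\log L}\big\}$$
*has Lebesgue measure at most $L^{-1+\epsilon}$.*

Every subset of $[-L,L]^d$ is a subgraph of $T_{2L+1,d}$. By the Borel-Cantelli lemma, any sequence of such subsets therefore satisfies $\log\tau_{SW}=O(L^{d-1}/\log L)$ along $L=2^j$, for almost every $\beta$. So no sequence can improve the order of the exponent in Theorem 1 on a set of temperatures of positive measure. For $d,q\ge3$ and almost every $\beta>\hat\beta$, our set attains
$$\log\tau_{SW}\big(\Lambda\cap[-L,L]^d,\beta\big)=\Theta\big(L^{d-1}/\log L\big),\qquad L=2^j .$$
The size of the exceptional set in Theorem 2 is also nearly optimal; see the end of Section 6. We prove no matching lower bound for $d=2$.

The two theorems have a common explanation. A region can carry one color over a distance $L$ if its cross-section is a large multiple of $\log L$. About $L^{d-1}/\log L$ such *wires* fit in a box. For Theorem 1 we use them as the vertices of an expander with a first-order transition. For Theorem 2 we show that, at most temperatures, two copies of the system can be made to agree on thin walls at little cost. The remaining obstacle consists of the clusters crossing these walls, and only $O(L^{d-1}/\log L)$ of them cross each wall.

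Several ingredients come from earlier work. The layout of the expander follows Kolmogorov and Barzdin [19], and the weakening of edges by subdivision follows [3]. Blanca, Gheissari and Vigoda [4] planted mean-field graphs in the boundary condition of a square; we plant them in the lattice itself. Lemma 7 is the standard convexity argument, in the finite-volume form familiar from Aizenman and Wehr [1]. Lemma 2(b) is Ullrich's comparison [24], and Lemma 2(c) is a canonical path bound as in [12].

# 2 Mixing Time

Let $P$ be an ergodic Markov chain on a finite set, with stationary distribution $\pi$. Its mixing time $\tau$ is the first time at which the variation distance to $\pi$ is at most $1/(2e)$ from every initial state. If $P$ is reversible with nonnegative spectrum and spectral gap $\gamma$, then [20]
$$\gamma^{-1}-1\le\tau\le\lceil\gamma^{-1}\log(2e/\pi_{\min})\rceil. \tag{1}$$

The next lemma turns a coupling with a small success probability into a variance bound. Norms are taken in $L^2(\pi)$, and conditional expectations are viewed as Markov kernels.

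**Lemma 1** *Let $\mathcal R$ be a convex combination of products $P_1\cdots P_\ell$ of conditional expectations. Suppose that any two rows of $\mathcal R$ are at variation distance at most $1-\alpha$. If $\|f-P_if\|\le b$ for every factor $P_i$ that occurs, then*
$$\operatorname{Var}f\le(2\ell tb)^2,\qquad t=\lceil\alpha^{-1}\log(4/\pi_{\min})\rceil .$$

**Proof:** Assume $f$ has mean zero. Each application of $\mathcal R$ preserves the mean and multiplies the oscillation by at most $1-\alpha$. Hence
$$\|\mathcal R^tf\|\le 2e^{-\alpha t}\pi_{\min}^{-1/2}\|f\|\le\|f\|/2 .$$
All the operators are contractions, so telescoping gives $\|f-\mathcal R^tf\|\le t\|f-\mathcal Rf\|\le t\ell b$. □

# 3 MCMC Algorithms

Put $p=1-e^{-\beta}$ and $\hat p=p/(p+q(1-p))$.

**Swendsen-Wang Algorithm:** From a coloring $\sigma$,

**SW1** Form $A\subset E$ by keeping each monochromatic edge independently with probability $p$.

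**SW2** Give each component of $(V,A)$ an independent uniform color.

These steps sample from the two conditional laws of the Edwards-Sokal measure
$$\pi(\sigma,A)\propto(e^\beta-1)^{|A|}\,\mathbf 1\{\text{every edge of }A\text{ is monochromatic}\}.$$
Its marginals are $\mu_G$ and the random cluster measure $\phi_G(A)\propto(e^\beta-1)^{|A|}q^{c(A)}$, where $c(A)$ counts the components of $(V,A)$. These components are called *clusters*, and the edges of $A$ are called *open*. We use the following standard facts [17].

- Given $A\setminus F=\eta$, the set $A\cap F$ has the random cluster law on the multigraph $G_{F,\eta}$ obtained by contracting $\eta$ and deleting the other edges outside $F$.
- Given the states of any other edges, an edge is open with probability between $\hat p$ and $p$.
- Increasing events are positively correlated. Their probabilities increase when edges are added to the graph or vertices are identified.

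For a function $f$ of $A$, set
$$\nabla_ef(A)=f(A\cup\{e\})-f(A\setminus\{e\}),\qquad \mathcal D(f)=\sum_{e\in E}\mathbf E(\nabla_ef)^2 .$$
Given an ordering of the edges of a multigraph, a vertex *straddles* an initial segment if it meets both an edge in the segment and an edge outside it. The multigraph has *width* at most $w$ if, in some ordering, every initial segment is straddled by at most $w$ vertices.

**Lemma 2** *Let $\gamma$ be the spectral gap of the Swendsen-Wang algorithm on $G$, where $E\neq\emptyset$.*

**(a)** *The chain has nonnegative spectrum, and $\gamma=\min_f\mathbf E\operatorname{Var}(f(A)\mid\sigma)/\operatorname{Var}f(A)$, the minimum being over nonconstant $f$.*

**(b)** *If $\operatorname{Var}f\le B\,\mathcal D(f)$ for all $f$, then $\gamma\ge\hat p(1-p)/(B|E|)$.*

**(c)** *If $G_{F,\eta}$ has width at most $w$, then*
$$\operatorname{Var}(f\mid\eta)\le|E|\,q^{3w}\sum_{e\in F}\mathbf E[(\nabla_ef)^2\mid\eta].$$

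**(d)** *Fix $m$ edge-disjoint paths of equal length in $G$, and let $N$ count those that are entirely open. For every integer $0\le j<m$,*
$$\gamma\le\frac{(m+1)\,\phi_G(N=j)}{\phi_G(N\le j)\,\phi_G(N>j)} .$$

**Proof in appendix**

# 4 Wires

Throughout this section and the next, $d\ge3$. Diameters are measured in the supremum norm. We first route disjoint connected sets through the half-space $\mathbf H=\{x\in\mathbf Z^d:x_d\ge0\}$.

**Lemma 3** *Let $S_1,\dots,S_n$ be disjoint nonempty subsets of $\{0,\dots,M-1\}^{d-1}$. There are connected sets $X_1,\dots,X_n\subset\{0,\dots,16dM\}^d$, pairwise disjoint and non-adjacent, such that $(4u,0)\in X_i$ for all $u\in S_i$.*

**Proof in appendix**

Next we thicken these sets. For even $R$, put $Q_z=Rz+\{0,\dots,R-1\}^d$. An *$R$-wire* is a set $W=\bigcup_{z\in X}Q_z$, where $X\subset\mathbf H$ is finite and connected. Its *terminals* are the points $Rz+(R/2,\dots,R/2,0)$ with $z\in X$ and $z_d=0$.

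Slab percolation holds at $\beta$ if, for some fixed $K$, the random cluster measure on $\{0,\dots,K\}\times\{-N,\dots,N\}^{d-1}$ connects any two vertices with probability bounded below uniformly in $N$. The threshold $\hat\beta$ is the infimum of such $\beta$. By comparison with independent percolation, slab percolation holds when $\hat p$ exceeds the bond percolation threshold of $\mathbf Z^d$; see [25, (13)]. This gives $\hat\beta\le\log(q+1)$.

Above $\hat\beta$, a wire of logarithmic cross-section behaves like a single spin observed through independent noise. Let $\nu_\theta$ be the following law on $[q]^\Delta$. Choose a uniform color $s$. Then, independently, let each coordinate be $s$ with probability $\theta$ and a fresh uniform color otherwise.

**Lemma 4** *Let $q\ge2$ and $\beta>\hat\beta$. There are $\theta\in(0,1)$ and an even integer $a\ge2$ such that the following holds for every fixed $\Delta$. Put*
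$$R=a\big\lceil(\log M)^{1/(d-1)}\big\rceil. \tag{2}$$
*Let $W$ be an $R$-wire made of at most $M^{d+1}$ cubes, and let $t_1,\dots,t_\Delta$ be distinct terminals. As $M\to\infty$, the law of $(\sigma_{t_1},\dots,\sigma_{t_\Delta})$ under $\mu_W$ converges to $\nu_\theta$, uniformly in $W$ and the terminals.*

**Proof in appendix**

Placing the terminals on the boundary of $\mathbf H$ is what makes $\theta$ independent of the shape of $W$. No uniqueness of infinite-volume measures is needed.

# 5 A Torpid Subset of the Lattice

In this section we prove Theorem 1. We begin with the graph that the wires will simulate.

**Lemma 5** *For $\Delta\ge3$ and $n\ge2$ there is a connected $\Delta$-regular bipartite multigraph $H$, with $n$ vertices on each side, such that for all sets $S,T$ on opposite sides,*
$$\big|e(S,T)-\Delta|S||T|/n\big|\le3\sqrt\Delta\,n .$$

**Proof:** Take a Hamilton cycle together with $\Delta-2$ independent uniform perfect matchings. The cycle contributes an error of at most $2n$. By Hoeffding's inequality for sampling without replacement, the matchings contribute an error exceeding $\sqrt\Delta\,n$ with probability at most $2e^{-2n}$. There are $4^n$ pairs $S,T$, and $2\cdot4^ne^{-2n}<1$. □

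A *type* is a triple of integers $(k,\Delta,a)$ with $k\ge2$, $\Delta\ge3$ and $a\ge2$ even. Given a type and $M$ with $n=\lfloor M^{d-1}/\Delta\rfloor\ge2$, define $R$ by (2) and take $H$ from Lemma 5. We build a set $\Gamma\subset\mathbf Z^d$ as follows.

Assign distinct points $u_e\in\{0,\dots,M-1\}^{d-1}$ to the edges $e$ of $H$. Apply Lemma 3 to the sets $\{u_e:e\ni i\}$, where $i$ runs over the left vertices, and thicken the resulting sets to $R$-wires. Do the same for the right vertices, and reflect those wires by $x_d\mapsto-k-x_d$.

Each edge $e$ now has a terminal $t_e=4R(u_e,0)+(R/2,\dots,R/2,0)$ in the wire of its left end. Its mirror image $t'_e$ lies in the wire of the right end. Join $t_e$ to $t'_e$ by the vertical path with $k$ edges, called the *link* of $e$.

Let $\Gamma$ be the union of the wires and links. It is connected, it has diameter at most $40dMR+k$, and every edge it induces belongs to a wire or a link. Let $N$ be the number of links that are entirely open.

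**Lemma 6** *Let $q\ge3$ and $\beta>\hat\beta$. There are a type and a constant $c>0$ such that, for all large $M$, some integer $j$ satisfies*
$$\phi_\Gamma(N=j)\le e^{-3cn},\qquad \phi_\Gamma(N<j)\ge e^{-cn},\qquad \phi_\Gamma(N>j)\ge e^{-cn}.$$

**Proof:** Take $a$ and $\theta$ from Lemma 4. We will choose $k$ and $\Delta$, and then let $M\to\infty$.

*Step 1: Reduction to $H$.* Write $w=e^\beta-1$. Fix the colors at the ends of a link, and sum the Edwards-Sokal weights over its edges and interior colors. The result is an entry of the $q\times q$ matrix
$$(w\,\mathrm{Id}+\mathbf 1\mathbf 1^T)^k=w^k\,\mathrm{Id}+\frac{(w+q)^k-w^k}{q}\,\mathbf 1\mathbf 1^T .$$
The first term is the weight of the link being entirely open. Let $\xi_e$ be the indicator of this event, and put $v=qw^k/((w+q)^k-w^k)$. Then
$$\phi_\Gamma(\xi)\propto\mathbf E_0\prod_e\big(v\,\mathbf 1\{\sigma_{t_e}=\sigma_{t'_e}\}\big)^{\xi_e},$$
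where $\mathbf E_0$ averages over independent Potts colorings of the $2n$ wires.

The law $\nu_\theta$ has full support. So by Lemma 4, the terminal colors of each wire have density $1+o(1)$ with respect to $\nu_\theta$. Replacing their laws by $\nu_\theta$ changes the expectation by a factor $e^{o(n)}$, uniformly in $\xi$.

After this replacement, condition on the hidden colors $s\in[q]^{V(H)}$ of the wires. Different links use different terminals, so the expectation factorizes. Put
$$g_0=v(1-\theta^2)/q,\qquad g_1=g_0+v\theta^2 .$$
Let $g_e(s)$ be $g_1$ if $e$ is monochromatic under $s$, and $g_0$ otherwise. We obtain
$$\phi_\Gamma(\xi)=e^{o(n)}P^*(\xi),\qquad\text{where }\ P^*(s,\xi)\propto\prod_eg_e(s)^{\xi_e}. \tag{3}$$
Under $P^*$, the coloring $s$ follows the Potts model on $H$ with coupling $J=\log\frac{1+g_1}{1+g_0}$. Given $s$, the $\xi_e$ are independent with means $g_e(s)/(1+g_e(s))$.

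Set
$$b=2\,\frac{q-1}{q-2}\log(q-1),\qquad\Delta=\lceil b/J\rceil .$$
As $k\to\infty$ we have $v\to0$ and $J\sim v\theta^2$. Hence $\Delta\to\infty$, $\Delta J\to b$ and $\Delta v\to b/\theta^2$.

*Step 2: The law of $s$.* Let $x,y$ be the vectors of color frequencies of $s$ on the two sides of $H$, and put $z(s)=\langle x,y\rangle$. By Lemma 5, the number $Y(s)$ of monochromatic edges satisfies
$$|Y(s)-\Delta nz(s)|\le3q\sqrt\Delta\,n. \tag{4}$$
Fix $\epsilon>0$. For $k$ large and then $n$ large, (4) and Stirling's formula show that the sum of $e^{JY(s)}$ over colorings with frequencies $(x,y)$ is within a factor $e^{\epsilon n}$ of $e^{n\Psi(x,y)}$. Here
$$\Psi(x,y)=F(x)+F(y)-\tfrac b2\|x-y\|_2^2,\qquad F(x)=\tfrac b2\|x\|_2^2-\sum_ix_i\log x_i .$$

The function $F$ is the mean-field Potts functional at its transition point. For $q\ge3$, its maximizers on the simplex are exactly the uniform vector and the permutations of $\big(\frac{q-1}q,\frac1{q(q-1)},\dots,\frac1{q(q-1)}\big)$; see [11]. Thus $\Psi$ is maximized exactly when $x=y$ is one of these vectors. The corresponding values of $\langle x,y\rangle$ are
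$$z_1=\frac1q,\qquad z_2=\frac1q+\frac{(q-2)^2}{q(q-1)} .$$

Put $\delta=(z_2-z_1)/4$ and $\Omega_i=\{s:|z(s)-z_i|<\delta\}$. By compactness, $\Psi$ is at least some $c_1=c_1(q)>0$ below its maximum whenever $\langle x,y\rangle$ is at distance at least $\delta$ from both $z_1$ and $z_2$. There are only polynomially many pairs of frequency vectors. So for large $n$,
$$P^*(\Omega_1),\,P^*(\Omega_2)\ge e^{-4\epsilon n},\qquad P^*(s\notin\Omega_1\cup\Omega_2)\le e^{-(c_1-4\epsilon)n}. \tag{5}$$

*Step 3: The law of $N$.* Put $b_0=b(1-\theta^2)/(q\theta^2)$. By (4),
$$\frac1n\,\mathbf E^*[N\mid s]=b_0+bz(s)+o_k(1),$$
where the error tends to zero as $k\to\infty$, uniformly in $s$ and $n$. Let $j=\lfloor n(b_0+b(z_1+z_2)/2)\rfloor$. For large $k$ and $n$, the conditional mean of $N$ is at most $j-b\delta n/2$ on $\Omega_1$ and at least $j+b\delta n/2$ on $\Omega_2$. The conditional variance is at most $(b_0+2b)n$.

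Bernstein's inequality now gives $c_2>0$, depending only on $q$ and $\theta$, such that
$$P^*(N\ge j\mid\Omega_1)\le e^{-c_2n},\qquad P^*(N\le j\mid\Omega_2)\le e^{-c_2n}. \tag{6}$$

Choose $c=\min(c_1,c_2)/4$ and $\epsilon=c/5$, and then fix $k$ large. By (5) and (6), $P^*(N=j)\le2e^{-16cn/5}$, while $P^*(N<j)$ and $P^*(N>j)$ are at least $\frac12e^{-4cn/5}$. The lemma follows from (3). □

**Proof of Theorem 1:** Enumerate the types as $T_0,T_1,\dots$. For $i\ge1$, let $2^{r}$ be the largest power of two dividing $i$. Let $\Gamma_i$ be the set of type $T_r$ built with the largest admissible $M$ satisfying $40dMR+k\le2^i$. If there is no such $M$, let $\Gamma_i$ be a single point.

Translate $\Gamma_1$ so that it contains the origin. Having placed $\Gamma_i$, choose one of its vertices $x$ with largest first coordinate. Add the vertex $x+e_1$, and place $\Gamma_{i+1}$ so that one of its vertices with smallest first coordinate is at $x+2e_1$. The union $\Lambda$ is connected and does not depend on $q$ or $\beta$. Moreover $\Gamma_i\subset[-2^{i+2},2^{i+2}]^d$.

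Now fix $q$ and $\beta$, and let $T_r$ be the type given by Lemma 6. It occurs once in every $2^{r+1}$ consecutive indices. So for large $L$, the set $G=\Lambda\cap[-L,L]^d$ contains a whole $\Gamma_i$ of this type with $2^i\ge2^{-2^{r+1}-2}L$. By (2), its parameter $n$ is at least $c'L^{d-1}/\log L$ for some $c'>0$.

The rest of $G$ is attached to $\Gamma_i$ only by bridges, so the marginal of $\phi_G$ on $\Gamma_i$ is $\phi_{\Gamma_i}$. Apply Lemma 2(d) to the $\Delta n$ links of $\Gamma_i$. Lemma 6 gives $\gamma\le2(\Delta n+1)e^{-2cn}$, and (1) completes the proof. □

# 6 Swendsen-Wang Algorithm on Arbitrary Subgraphs

In this section we prove Theorem 2. Constants may depend on $d,q,\epsilon,I$, but not on $G$, and $L$ is assumed large. Adding isolated vertices does not affect the mixing time, so we take $V=\{0,\dots,L-1\}^d$. We may assume $E\ne\emptyset$. Each edge has the form $\{x,x+e_i\}$ modulo $L$, and we call $x$ its *base*. Put
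$$\kappa=\frac{L^{d-1}}{\log L},\qquad m=\lceil\log L\rceil,\qquad h=\lceil L^{\epsilon/2}\rceil,\qquad u=\Big\lfloor\frac\kappa{\log L}\Big\rfloor .$$

Divide $\{0,\dots,L-1\}$ into consecutive intervals $I_1,\dots,I_m$ whose lengths differ by at most one. For each product $Q$ of $d$ such intervals, the *tile* $E_Q$ consists of the edges with base in $Q$. Let $\partial Q$ be the set of vertices meeting both $E_Q$ and $E\setminus E_Q$, so that $|\partial Q|\le C(L/m)^{d-1}$.

Let $\phi^0_Q$ be the random cluster measure on $E_Q$, and let $\phi_Q^1$ be the same measure with $\partial Q$ identified to one vertex. Every conditional law of $A\cap E_Q$ given the other edges lies stochastically between these two. For $e\in E_Q$ define
$$\delta_e(\beta)=\phi_Q^1(e\in A)-\phi^0_Q(e\in A)\ge0 .$$
Call $\beta$ *typical* if $\sum_{e\in E}\delta_e(\beta)\le uL/(8mh)$.

**Lemma 7** *The values $\beta>0$ that are not typical form a set of measure at most $L^{-1+\epsilon}$.*

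**Proof:** Put $t=\log(e^\beta-1)$. Let $Z_Q^0$ and $Z^1_Q$ be the partition functions of the two measures, with weights $e^{t|A|}q^{c(A)}$. Then
$$-|\partial Q|\log q\le\log\frac{Z^1_Q}{Z^0_Q}\le0,\qquad \frac d{dt}\log\frac{Z^1_Q}{Z^0_Q}=\sum_{e\in E_Q}\delta_e .$$
Since $dt/d\beta\ge1$, integrating and summing over the $m^d$ tiles gives $\int_0^\infty\sum_e\delta_e\,d\beta\le CmL^{d-1}$. By Markov's inequality, the measure in question is at most
$$Cm^2hL^{d-2}/u\le C'h(\log L)^4/L\le L^{-1+\epsilon}. \qquad\square$$

Fix a typical $\beta\in I$. Each $I_i$, with its last point removed, contains at least $L/(2mh)$ disjoint intervals of $h$ points. Any such interval $J_i$ defines a *wall* $\Sigma_i$, consisting of the edges whose base has first coordinate in $J_i$. Choose $J_i$ to minimize $\sum_{e\in\Sigma_i}\delta_e$, and put $\Sigma=\bigcup_i\Sigma_i$. Then
$$\sum_{e\in\Sigma}\delta_e\le u/4. \tag{7}$$

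Let $V_i=\{x:\min J_i\le x_1\le\max J_i+1\}$. These sets are disjoint. A *wall cluster* is a component of some $(V_i,A\cap\Sigma_i)$. It is *long* if its diameter in the supremum distance of the torus is at least $h$. Put
$$\lambda=\frac1{4d\max I},\qquad C_1=1+\frac{16}{\lambda\epsilon}.$$
Call $A$ *good* if each wall has at most $C_1\kappa$ long clusters. This depends only on $A\cap\Sigma$.

To *resample* an edge set means to draw it from its conditional law under $\phi_G$. A *sweep* resamples every tile once, in a fixed order.

**Lemma 8** **(a)** *From any initial configuration, a sweep produces a good configuration with probability at least $3/4$.*

**(b)** *If $A$ is good, then $G_{E\setminus\Sigma,\,A\cap\Sigma}$ has width at most $C\kappa$.*

**Proof:**

**(a)** Call a cluster *small* if it has at most $\lambda h\log h/4$ vertices. Since $|V_i|=(h+1)L^{d-1}$, at most $16\kappa/(\lambda\epsilon)$ clusters of a wall are not small.

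A cluster with edges in two tiles contains a vertex at which edges of the wall from two tiles meet. Each wall has at most $d(h+1)mL^{d-2}\le\kappa$ such vertices. It therefore suffices to show that, with high probability, no set $A\cap\Sigma_i\cap E_Q$ has a small long cluster.

Condition on the sweep up to the resampling of $E_Q$. Explore the cluster of a vertex $x$ in $A\cap\Sigma_i\cap E_Q$ by breadth-first search. Call a layer *narrow* if it has at most $\lambda\log h$ vertices. At a narrow layer, all unexplored edges leaving it are closed with conditional probability at least
$$e^{-2d\beta\lambda\log h}\ge h^{-1/2},$$
and in that case the search stops.

If the cluster is long, the search survives at least $h/2$ layers. If it is also small, at most $h/4$ layers are not narrow, so the search survives at least $h/4$ narrow layers. This has probability at most $(1-h^{-1/2})^{h/4}\le e^{-\sqrt h/4}$. A union bound over $x$, $i$ and $Q$ proves (a).

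**(b)** Let the *cell* $F_i$ consist of the edges whose base has first coordinate strictly between $J_i$ and $J_{i+1}$, read cyclically. List the cells in the order $F_1,\dots,F_m$. Within each cell, order the edges by the second coordinate of the base.

Consider an initial segment ending in $F_i$ at second coordinate $y$. The vertices of the contracted multigraph are of three kinds.

- A vertex outside $\bigcup_lV_l$ meets only one cell. To straddle, it must meet $F_i$ and have second coordinate $0$, $y$ or $y+1$. There are at most $C(L/m)L^{d-2}\le C\kappa$ such vertices.
- A wall cluster that is not long also meets only one cell, since the two faces of a wall are at distance $h$. To straddle, it must contain a vertex on one of the two faces bounding $F_i$, with second coordinate within $h+1$ of $0$ or $y$. There are at most $ChL^{d-2}\le\kappa$ such clusters.
- A long cluster of $\Sigma_l$ meets only $F_{l-1}$ and $F_l$, where $F_0=F_m$. It can straddle only if $l\in\{1,i,i+1\}$, read cyclically. There are at most $3C_1\kappa$ such clusters. □

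**Proof of Theorem 2:** By Lemma 7 it suffices to treat typical $\beta\in I$. Let $\mathcal R$ be the kernel that performs the following steps.

**R1** Perform a sweep.

**R2** Choose $U$ uniformly among the subsets of $E$ of size at most $u$, and resample $U$.

**R3** If the configuration is good, resample $E\setminus\Sigma$. Otherwise do nothing.

For fixed $U$ this is a product of $m^d+2$ conditional expectations. In particular, R3 is one because goodness depends only on $A\cap\Sigma$.

Every resampling takes place on a multigraph of width at most $C\kappa$. For a tile, order the edges by the first coordinate of the base. Only the images of $\partial Q$ and of two cross-sections can then straddle, and $(L/m)^{d-1}\le\kappa$. For R2 the width is at most $2u$, and for R3 we use Lemma 8(b). Thus Lemma 2(c) gives, for each factor $P$ and every $f$,
$$\|f-Pf\|^2\le e^{C\kappa}\,\mathcal D(f). \tag{8}$$

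We now couple two runs of $\mathcal R$ from arbitrary configurations. When $E_Q$ is resampled, use the standard edge-by-edge monotone coupling to place both outcomes between samples of $\phi_Q^0$ and $\phi^1_Q$. The configurations $A,A'$ after R1 then differ at $e$ with probability at most $\delta_e$.

Put $U_0=(A\triangle A')\cap\Sigma$. By (7), Markov's inequality and Lemma 8(a), with probability at least $1/2$ the configuration $A$ is good and $|U_0|\le u$. On this event, let both runs use the same $U$ in R2 and resample it independently. The probability that $U=U_0$ and that both runs assign $A\cap U_0$ to it is at least
$$(|E|+1)^{-u}\min(\hat p,1-p)^{2u}\ge e^{-C\kappa}.$$
The two configurations then agree on $\Sigma$ and are good, so R3 can be coupled to make them equal.

Hence Lemma 1 applies with $\alpha=\frac12e^{-C\kappa}$. The smallest probabilities under $\phi_G$ and $\mu_G$ are at least $e^{-CL^d}$, and polynomial factors in $L$ are absorbed into $e^{C\kappa}$. With (8) we obtain $\operatorname{Var}f\le e^{C'\kappa}\mathcal D(f)$ for all $f$. Lemma 2(b) and (1) now give the theorem. □

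Finally, consider the full torus with $q$ large. By [7] and (1), $\gamma\le e^{-cL^{d-1}}$ at $\beta_c$. Changing $\beta$ by a small amount $\eta$ changes every Edwards-Sokal probability by a factor $e^{O(\eta L^d)}$. By Lemma 2(a), the same holds for $\gamma$. So if $\beta_c$ is interior to $I$, the exceptional set in Theorem 2 contains an interval of length $c'/L$.

# References

[1] M. Aizenman and J. Wehr, *Rounding effects of quenched randomness on first-order phase transitions*, Commun. Math. Phys. 130 (1990).

[2] N. Alon, F. Chung and R. Graham, *Routing permutations on graphs via matchings*, SIAM J. Discrete Math. 7 (1994).

[3] A. Blanca and R. Gheissari, *On the tractability of sampling from the Potts model at low temperatures via random-cluster dynamics*, arXiv:2304.03182.

[4] A. Blanca, R. Gheissari and E. Vigoda, *Random-cluster dynamics in $\mathbf Z^2$: rapid mixing with general boundary conditions*, Ann. Appl. Probab. 30 (2020).

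[5] T. Bodineau, *Slab percolation for the Ising model*, Probab. Theory Related Fields 132 (2005).

[6] C. Borgs, J. T. Chayes, A. Frieze, J. H. Kim, P. Tetali, E. Vigoda and V. H. Vu, *Torpid mixing of some Monte Carlo Markov chain algorithms in statistical physics*, Microsoft Technical Report MSR-TR-99-40 (1999).

[7] C. Borgs, J. T. Chayes and P. Tetali, *Tight bounds for mixing of the Swendsen-Wang algorithm at the Potts transition point*, arXiv:1011.3058.

[8] A. Coja-Oghlan, A. Galanis, L. A. Goldberg, J. B. Ravelomanana, D. Štefankovič and E. Vigoda, *Metastability of the Potts ferromagnet on random regular graphs*, Commun. Math. Phys. 401 (2023).

[9] J.-D. Deuschel and A. Pisztora, *Surface order large deviations for high-density percolation*, Probab. Theory Related Fields 104 (1996).

[10] H. Duminil-Copin, A. Raoufi and V. Tassion, *Sharp phase transition for random-cluster and Potts models via decision trees*, Ann. of Math. 189 (2019).

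[11] R. S. Ellis and K. Wang, *Limit theorems for the empirical vector of the Curie-Weiss-Potts model*, Stochastic Process. Appl. 35 (1990).

[12] Q. Ge and D. Štefankovič, *A graph polynomial for independent sets of bipartite graphs*, Combin. Probab. Comput. 21 (2012).

[13] R. Gheissari and E. Lubetzky, *Mixing times of critical 2D Potts models*, arXiv:1607.02182.

[14] R. Gheissari, E. Lubetzky and Y. Peres, *Exponentially slow mixing in the mean-field Swendsen-Wang dynamics*, arXiv:1702.05797.

[15] R. Gheissari and A. Sinclair, *Spatial mixing and the random-cluster dynamics on lattices*, arXiv:2207.11195.

[16] V. Gore and M. Jerrum, *The Swendsen-Wang process does not always mix rapidly*, Proc. 29th ACM STOC (1997).

[17] G. Grimmett, *The Random-Cluster Model*, Springer, 2006.

[18] H. Guo and M. Jerrum, *Random cluster dynamics for the Ising model is rapidly mixing*, Ann. Appl. Probab. 28 (2018).

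[19] A. N. Kolmogorov and Ya. M. Barzdin, *On the realization of networks in three-dimensional space*, Problemy Kibernetiki 19 (1967).

[20] D. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., AMS, 2017.

[21] T. Liggett, R. Schonmann and A. Stacey, *Domination by product measures*, Ann. Probab. 25 (1997).

[22] A. Pisztora, *Surface order large deviations for Ising, Potts and percolation models*, Probab. Theory Related Fields 104 (1996).

[23] R. Swendsen and J.-S. Wang, *Nonuniversal critical dynamics in Monte Carlo simulations*, Phys. Rev. Lett. 58 (1987).

[24] M. Ullrich, *Swendsen-Wang is faster than single-bond dynamics*, SIAM J. Discrete Math. 28 (2014).

[25] M. Wouts, *A coarse graining for the Fortuin-Kasteleyn measure in random media*, arXiv:0705.1630.

# Appendices

## A Proof of Lemma 2

**(a)** Define $T:L^2(\phi_G)\to L^2(\mu_G)$ by $Tf=\mathbf E[f(A)\mid\sigma]$. The Swendsen-Wang kernel is $TT^*$, so its spectrum is nonnegative. Its norm on functions of mean zero is $\max_f\operatorname{Var}(Tf)/\operatorname{Var}f$. The formula follows from the law of total variance.

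**(b)** Further conditioning reduces the expected conditional variance. Given $\sigma$ and $A\setminus\{e\}$, the edge $e$ is open with probability $p$ if it is monochromatic, and is closed otherwise. Hence, for each $e$,
$$\mathbf E\operatorname{Var}(f\mid\sigma)\ge(1-p)\sum_{A\ni e}\phi_G(A)\,(\nabla_ef(A))^2\ge(1-p)\,\hat p\,\mathbf E(\nabla_ef)^2 .$$
Average over $e$ and use (a).

**(c)** Write $\phi$ for the random cluster measure on $G_{F,\eta}$, and let $V'$ be its vertex set. Order the edges $e_1,e_2,\dots$ as in the definition of width. Split a configuration into its part $A_1$ on the first $i$ edges and its remaining part $A_2$. The two edge sets share at most $w$ vertices, so
$$0\le c(A_1\cup A_2)-c(A_1)-c(A_2)+|V'|\le w .$$
The density of $\phi$ with respect to the product of the random cluster measures on the two edge sets therefore lies in $[q^{-w},q^w]$. Consequently the product of the two marginals of $\phi$ is at most $q^{3w}\phi$.

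Let $A,A'$ be independent samples from $\phi$. Let $Z_i$ agree with $A'$ on the first $i$ edges and with $A$ elsewhere. Its law is the product of marginals just considered. By Cauchy-Schwarz,
$$2\operatorname{Var}_\phi f\le|F|\sum_i\mathbf E\big(f(Z_i)-f(Z_{i-1})\big)^2\le|F|\,q^{3w}\sum_i\mathbf E_\phi(\nabla_{e_i}f)^2 .$$

**(d)** Given $\sigma$, the variable $N$ is binomial with at most $m$ trials, and hence unimodal. On one side of $j$, every point probability is therefore at most the one at $j$. For $f=\mathbf 1\{N>j\}$ this gives
$$\operatorname{Var}(f\mid\sigma)\le\min\{\pi(N\le j\mid\sigma),\,\pi(N>j\mid\sigma)\}\le(m+1)\,\pi(N=j\mid\sigma).$$
Take expectations and apply (a). □

## B Proof of Lemma 3

Fix a Hamilton path of the grid $\{0,\dots,M-1\}^{d-1}$. Choose a permutation of the grid that maps each $S_i$ onto a set of consecutive vertices of this path. By [2], every permutation of this grid can be carried out in at most $2dM$ rounds, each exchanging the ends of the edges of a matching.

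Represent the token at $u$ by a strand above the point $2u$, and use four units of height for each round. A token that does not move goes straight up. To exchange the tokens at $u$ and $u+e_i$, choose a horizontal direction $j\ne i$, which is possible because $d\ge3$. Move the two strands, respectively, along the straight segments
$$e_d,\ \ e_j,\ \ 2e_i,\ \ 2e_d,\ \ -e_j,\ \ e_d\qquad\text{and}\qquad 2e_d,\ \ -2e_i,\ \ 2e_d .$$
These paths are disjoint, and they stay above $\{2u,2u+2e_i\}+\{0,1\}^{d-1}$. So all strands are disjoint.

At the top level, join the strands belonging to $S_i$ along the corresponding part of the Hamilton path, dilated by two. Discard the unused strands. This gives vertex-disjoint connected subgraphs of height at most $8dM$. Dilate them by two once more, including the midpoints of their edges. The resulting vertex sets are non-adjacent and have the required properties. □

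## C Proof of Lemma 4

Call a cube of side $n$ *regular* if the open edges inside it form a cluster meeting all its faces, and all its other clusters have diameter less than $n/10$. We call the former its *crossing cluster*. We use three published results.

**(P)** For $\beta>\hat\beta$ there are $C,c>0$ such that a cube of side $n$ is regular with probability at least $1-Ce^{-cn}$, under the random cluster measure with any boundary condition. This is [22, Theorem 3.1]; see also [25, Theorem 2.1].

**(DP)** There are $\rho<1$ and $c>0$ such that, for large $n$, independent site percolation of density $\rho$ on a cube of side $n$ has a cluster of more than $0.9\,n^d$ sites with probability at least $1-\exp(-cn^{d-1})$. This is [9, Theorem 1.1].

**(LSS)** A $\{0,1\}$-valued field on a subset of $\mathbf Z^d$ dominates independent site percolation of density $\rho$ if each site equals $1$ with conditional probability sufficiently close to one, given all sites at supremum distance at least two [21].

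*Step 1: The constant $\theta$.* For $\ell\ge2$ put
$$D_\ell=\{-\ell,\dots,\ell-1\}^{d-1}\times\{0,\dots,2\ell-1\}.$$
Let $\mathcal A_\ell$ be the event that the cluster of $0$ has diameter at least $\ell/2$. On any set between $D_\ell$ and $\mathbf H$, this increasing event depends only on the edges inside $D_\ell$.

By monotonicity, the limits $\theta_\ell=\lim_{r\to\infty}\phi_{D_r}(\mathcal A_\ell)$ and $\theta=\lim_{\ell\to\infty}\theta_\ell$ exist. Moreover, for finite $U$,
$$\phi_{D_r}(\mathcal A_r)\le\phi_U(\mathcal A_r)\le\theta_r\qquad\text{if }D_r\subset U\subset\mathbf H. \tag{9}$$

If $\mathcal A_\ell$ occurs and $D_\ell$ is regular, then $0$ belongs to the crossing cluster of $D_\ell$, so $\mathcal A_{\ell+1}$ occurs. With $\eta_\ell=\sum_{j\ge\ell}Ce^{-2cj}$, (P) therefore gives
$$\phi_{D_r}(\mathcal A_r)\ge\phi_{D_r}(\mathcal A_\ell)-\eta_\ell\qquad(r\ge\ell).$$
Letting $r\to\infty$ and then $\ell\to\infty$, we see that both ends of (9) converge to $\theta$.

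We have $\theta<1$ because $0$ is isolated with probability at least $(1-p)^{2d}$. To see that $\theta>0$, fix $\ell$ with $\eta_\ell\le1/2$. With probability at least $1/2$, all of $D_\ell,\dots,D_r$ are regular. Their crossing clusters are then nested, so $D_\ell$ is connected to the top face of $D_r$. By positive correlation, this connection occurs and all edges of $D_\ell$ are open with probability at least $\frac12\hat p^{|E(D_\ell)|}$, for every $r$.

*Step 2: Independence of the terminals.* The cube of $W$ containing $t_i$ is $t_i+D_{R/2}$. Call $t_i$ *live* if the translate of $\mathcal A_{R/2}$ to $t_i$ occurs.

Given all edges outside this cube, monotonicity and Step 1 show that $t_i$ is live with probability at least $\theta-o(1)$. Since $W-t_i\subset\mathbf H$, the unconditional probability is at most $\theta+o(1)$, by (9). Thus the conditional probability converges to $\theta$ in $L^1$.

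The $\Delta$ cubes are disjoint. The indicators of being live therefore converge in law to independent Bernoulli variables of mean $\theta$, uniformly in $W$. A terminal that is not live has a cluster of diameter less than $R/4$, which contains no other terminal.

*Step 3: The live terminals are connected.* Consider the blocks $B_y=Ky+\{0,\dots,2K-1\}^d$ contained in $W$. Blocks whose indices are at supremum distance at least two are disjoint. By (P) and (LSS), we can fix $K$ so that the indices of regular blocks dominate site percolation of density $\rho$.

If two blocks with neighboring indices are regular, their crossing clusters meet. Indeed, a crossing of the first block contains a path of diameter at least $K-1$ in the overlap, and this path must belong to the crossing cluster of the second.

Let $a$ be a multiple of $2K$, so that $R=Km$ with $m$ even. Write $W=\bigcup_{z\in X}Q_z$. The blocks inside $Q_z$ are indexed by the cube $Y_z=mz+\{0,\dots,m-2\}^d$. Whenever $z$ and $z+e_i$ both belong to $X$, consider also the index cube $Y_z+(m/2)e_i$. Its blocks lie in $W$, and for $m\ge4$ it shares at least a third of its sites with each of $Y_z$ and $Y_{z+e_i}$.

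By (DP), all these index cubes contain a connected set of regular indices of density greater than $0.9$, except with probability at most
$$(d+1)M^{d+1}\exp\big(-c(m-1)^{d-1}\big).$$
By (2), this tends to zero if $a$ is a sufficiently large multiple of $2K$.

The dense sets in two index cubes that overlap as above must intersect, since $1/3>0.1+0.1$. As $X$ is connected, the crossing clusters of all blocks in these dense sets belong to one open cluster $\mathcal K$ of $W$. For large $m$, the dense set in $Y_z$ supplies an open connected subset of $\mathcal K\cap Q_z$ of diameter at least $R/2$.

By (P), the $\Delta$ cubes containing the terminals are all regular with probability $1-o(1)$. The crossing cluster of each is then part of $\mathcal K$, and it contains the terminal if that terminal is live.

Thus, with probability $1-o(1)$, the live terminals lie in one cluster and the other terminals lie in separate clusters. Giving the clusters independent uniform colors, and using Step 2, yields the limit law $\nu_\theta$. □
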